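# Generalisation under gradient descent from curvature alone: the Hilbert–Schmidt threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Gaussian initialisation of gradient descent is enough, by itself, to guarantee generalisation in every dimension. For objectives whose Hessian is bounded and Lipschitz in Frobenius (Hilbert–Schmidt) norm, we prove a disintegrated PAC-Bayes bound for the last iterate whose complexity term involves only the Hessian spectrum along the trajectory. It holds once the sample size exceeds a polynomial in the training time. It needs no convexity and no injected noise, and it applies to discontinuous losses such as the classification error. The resulting worst-case rate is optimal up to a logarithm. The Frobenius norm is the exact threshold: under a bound on any weaker Schatten norm, a single step can memorise random labels. Without the Lipschitz condition, logarithmically many steps suffice. We give applications to smooth networks of any width and to stochastic gradient descent (SGD).

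## 1 Introduction

Gradient descent (GD) on a non-convex objective can amplify a small change in the data exponentially fast, and general stability bounds grow exponentially with the training time (Hardt et al., 2016). Adding Gaussian noise at every step removes this difficulty. One then obtains guarantees that are polynomial in time, free of the dimension, and valid for any bounded loss (Mou et al., 2018). Plain GD has no such noise, but it is usually started from a Gaussian vector. Can this single draw do the same job?

Clerico et al. (2025) opened this line of enquiry. They took the initial law $\rho_0$ as a PAC-Bayesian prior and followed the density along the trajectory. For an objective $\mathcal C_s$, this gives a bound whose complexity term is
$$\Gamma=\log\frac{\rho_0(h_0)}{\rho_0(h_K)}-\sum_{k=0}^{K-1}\log\det\big(I-\eta_k\nabla^2\mathcal C_s(h_k)\big).\tag{1}$$
One can evaluate $\Gamma$ after training, but their general theorems do not say when it is small. Each of its two terms can be of order $\sqrt d$ in dimension $d$, already for the objective $\|h\|^2/(2\sqrt d)$. For networks of width $n$, they bound the first term by $O(\sqrt n)$ and give a heuristic argument for $O(1)$. That term also charges for the distance travelled, measured in units of the initial standard deviation, even when the movement has nothing to do with the particular sample.

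Here we answer the question for smooth objectives. Let $T$ be the sum of the step sizes and $\lambda_{k,i}$ the Hessian eigenvalues at step $k$. If the Hessian is bounded and Lipschitz in Frobenius norm, and the sample size $m$ exceeds a polynomial in $T$, then $\Gamma$ can be replaced by a constant multiple of
$$\Lambda=\sum_{k=0}^{K-1}\eta_k\sum_{i=1}^d\min\big\{|\lambda_{k,i}|,\;T\lambda_{k,i}^2\big\}.\tag{2}$$
The distance term disappears, and small eigenvalues enter only through their squares. A Frobenius bound $F$ thus gives a generalisation gap of order $TF/\sqrt m$ in every dimension (Theorem 1). This rate is optimal up to a logarithm (Proposition 1). The Frobenius norm cannot be replaced by a weaker Schatten norm, and the Lipschitz condition cannot be dropped (Theorem 2). We also show that $\Gamma$ itself is at most polynomial in $T$, uniformly in the dimension, however the objective depends on the data (Theorem 3).

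The proof uses a prior that is a mixture of isotropic Gaussians. Their centres follow the population dynamics and branch along the expanding directions. On each component, the large part of the Hessian is nearly constant, and the prior accounts for it explicitly. What remains has a small operator norm, so it cannot produce exponential growth before time $T$.

## 2 Notation and setting

A dataset $s=(z_1,\dots,z_m)$ is drawn from $\mu^m$, where $\mu$ is a distribution on $\mathcal Z$. Hypotheses are vectors $h\in\mathbb R^d$. They are evaluated with a measurable loss $\ell$, on which we impose no regularity. We write
$$\mathcal L_s(h)=\frac1m\sum_{i=1}^m\ell(h,z_i),\qquad \mathcal L_{\mathcal Z}(h)=\int\ell(h,z)\,d\mu(z),$$
and call $\mathcal L_{\mathcal Z}-\mathcal L_s$ the gap. Training uses a surrogate $\hat\ell$ and a fixed schedule of positive step sizes:
$$h_{k+1}=h_k-\eta_k\nabla\mathcal C_s(h_k),\qquad \mathcal C_s=\frac1m\sum_{i=1}^m\hat\ell(\cdot,z_i),\qquad T=\sum_{k=0}^{K-1}\eta_k .$$
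The initial point $h_0\sim\rho_0=\mathcal N(0,\sigma_0^2I)$ is independent of $s$. In (2), the $\lambda_{k,i}$ are the eigenvalues of $\nabla^2\mathcal C_s(h_k)$.

For a matrix, $\|\cdot\|_p$ is the Schatten norm, that is, the $\ell_p$ norm of the singular values. We write $\|\cdot\|_{\rm TR}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|$ for $p=1,2,\infty$. The density of $\mathcal N(y,\Sigma)$ is $g_{y,\Sigma}$, and $g_y=g_{y,I}$. The letter $c$ denotes a sufficiently large universal constant.

**Assumption 1.** There is a fixed non-empty open convex set $\Omega\subseteq\mathbb R^d$ on which each $\hat\ell(\cdot,z)$ is twice differentiable. For all $h,h'\in\Omega$, all $z,z'$, and all $k$,
$$\|\nabla\hat\ell(h,z)-\nabla\hat\ell(h,z')\|\le L,\qquad \|\nabla^2\hat\ell(h,z)\|_{\rm F}\le F,$$
$$\|\nabla^2\hat\ell(h,z)-\nabla^2\hat\ell(h',z)\|_{\rm F}\le R\|h-h'\|,\qquad \eta_k\|\nabla^2\hat\ell(h,z)\|\le\tfrac12 .$$

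We say that the trajectory *leaves* $\Omega$ if one of $h_0,\dots,h_{K-1}$ lies outside it. Given $\delta\in(0,1)$, set
$$b=T^2F^2+\log\frac{2K}{\delta},\qquad m_0=b+\frac{L^2T^2}{\sigma_0^2}+\big(T^2F^2+L^2R^2T^4\big)\,b .$$
For fixed $L,F,R,\sigma_0$, this is $O(T^6)$ up to logarithms.

## 3 A disintegrated bound from curvature alone

**Theorem 1.** *Suppose that Assumption 1 holds and $m\ge c\,m_0$. Let $\Psi:\mathbb R^2\to\mathbb R$ be measurable. With probability at least $1-\delta$ on $(s,h_0)$, either the trajectory leaves $\Omega$ or*
$$\Psi\big(\mathcal L_s(h_K),\mathcal L_{\mathcal Z}(h_K)\big)\le\frac1m\Big(c\,\Lambda+c\log\frac2\delta+\log\xi\Big),$$
*where $\xi=\sup_h\int e^{m\Psi(\mathcal L_{s}(h),\mathcal L_{\mathcal Z}(h))}\,d\mu^m(s)$.*

For $\ell\in[0,1]$ and $m\ge8$, the Bernoulli relative entropy $\Psi=\mathrm{kl}$ has $\xi\le2\sqrt m$ (Maurer, 2004). The choice $\Psi(u,v)=(u-v)^2$ has $\xi\le\sqrt2$, by Hoeffding's lemma. Moreover,
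$$\Lambda\le\min\Big\{\sum_k\eta_k\|\nabla^2\mathcal C_s(h_k)\|_{\rm TR},\;\;T\sum_k\eta_k\|\nabla^2\mathcal C_s(h_k)\|_{\rm F}^2\Big\}\le T^2F^2 .$$

**Corollary 1.** *In the setting of Theorem 1, let $\Omega=\mathbb R^d$ and $\ell\in[0,1]$. Each of the following holds with probability at least $1-\delta$:*
$$\mathrm{kl}\big(\mathcal L_s(h_K)\,\big\|\,\mathcal L_{\mathcal Z}(h_K)\big)\le\frac{c\,\Lambda+c\log(2/\delta)+\log(2\sqrt m)}{m},$$
$$\big|\mathcal L_{\mathcal Z}(h_K)-\mathcal L_s(h_K)\big|\le c\sqrt{\frac{\Lambda+\log(2/\delta)}{m}}\le c\,\frac{TF+\sqrt{\log(2/\delta)}}{\sqrt m}.$$

The quantity $\Lambda$ is computed from the observed trajectory. The constants $L,F,R,\sigma_0$ enter Theorem 1 only through the condition on $m$. In particular, $\sigma_0$ may be as small as a multiple of $LT/\sqrt m$. At that scale, a linear surrogate can have $\Gamma$ of order $m$, whereas $\Lambda=0$.

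### Proof of Theorem 1

We first rescale the problem. We then compare one step of GD, started from a Gaussian, with a slightly wider Gaussian. Finally, we chain these comparisons.

**Rescaling.** Set $\epsilon=2^{-11}$, $\tau=T/\epsilon$, $\delta'=\delta/5$, and
$$B=e\Big(2+\tau^2F^2+\log\frac2{\delta'}\Big),\qquad q=B+\log\frac{5K}{\delta'},\qquad \sigma=\min\Big\{\sigma_0,\frac1{R\tau\sqrt q}\Big\}.$$
Then $\max\{2,\tau^2F^2\}\le q\le cb$. Write $h_0=a+\sigma x_0$, where $a\sim\mathcal N(0,(\sigma_0^2-\sigma^2)I)$ and $x_0\sim\mathcal N(0,I)$ are independent. We condition on $a$ throughout, and keep the name $\Omega$ for the rescaled set. The vectors $x_k=(h_k-a)/\sigma$ satisfy
$$x_{k+1}=x_k-\alpha_kW_s(x_k),\qquad \alpha_k=\frac{\eta_k}\tau,\qquad W_s(x)=\frac\tau\sigma\nabla\mathcal C_s(a+\sigma x).$$
Let $H_s=\nabla W_s=\tau\nabla^2\mathcal C_s(a+\sigma\,\cdot)$, and let $W,H$ be the expectations of $W_s,H_s$ over $s$. We shall use two properties.

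- **(P1)** On $\Omega$, we have $\|H_s\|_{\rm F}\le\tau F\le\sqrt q$ and $\alpha_k\|H_s\|\le1/2$, and $H_s$ is $q^{-1/2}$-Lipschitz in Frobenius norm. The same holds for $H$.
- **(P2)** For each $x\in\Omega$ and $t\ge0$,
$$\mu^m\big(\|W_s(x)-W(x)\|>1+\sqrt t\big)\le e^{-t},\qquad \mu^m\big(\|H_s(x)-H(x)\|_{\rm F}>1\big)\le e^{-q}.$$

Property (P1) is immediate. For (P2), consider an average of $m$ i.i.d. vectors in a Euclidean set of diameter $\Delta$. By McDiarmid's inequality, it lies within $\Delta(1+\sqrt t)/\sqrt m$ of its mean with probability at least $1-e^{-t}$. So it suffices that $m\ge L^2\tau^2/\sigma^2$ and $m\ge16\tau^2F^2q$. Both follow from $m\ge c\,m_0$.

**One step.** For a symmetric matrix $M$ with eigenvalues $\lambda_i$, define
$$\Phi(M)=\sum_{|\lambda_i|\le1}\lambda_i^2+\sum_{|\lambda_i|>1}(2|\lambda_i|-1).$$
We have $\Phi(M)\le\|M\|_{\rm F}^2$, and $\Phi(M)$ lies between $\sum_i\min\{\lambda_i^2,|\lambda_i|\}$ and twice this sum.

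The first lemma says that, on most of a unit Gaussian, $W_s$ is an affine map plus a remainder with a bounded Lipschitz constant. The affine map does not depend on $s$. Write $P_y=\mu^m\otimes\mathcal N(y,I)$.

**Lemma 1.** *For each $y\in\mathbb R^d$ there are a symmetric matrix $A_y$, a vector $G_y$, a number $r_y\in[0,\tau F]$ and a set $E_y\subseteq\mathcal Z^m\times\Omega$, all measurable in $y$, such that the following hold with $V(s,x)=W_s(x)-G_y-A_y(x-y)$.*

*(a) $P_y\big(x\in\Omega,\ (s,x)\notin E_y\big)\le5e^{-q}$. Moreover, $\|A_y\|_{\rm TR}\le r_y^2/2$ and $\alpha_k\|A_y\|\le1/2$.*

*(b) On $E_y$, we have $\|H_s(x)-A_y\|\le5$ and $\max\{r_y,\|H_s(x)-A_y\|_{\rm F}\}\le\sqrt{\Phi(H_s(x))}+5$.*

*(c) For each $s$, the map $V(s,\cdot)$ is $10$-Lipschitz on $\{x:(s,x)\in E_y\}$.*

*(d) $\int_{E_y}\exp\big(2^{-10}(\|V\|^2-18r_y^2)\big)\,dP_y\le4$.*

Let $\Sigma_{k,y}$ be the matrix $(I-\alpha_kA_y)^2$ with its eigenvalues below $1$ raised to $1$. For $x\in\Omega$, put $x^+=x-\alpha_kW_s(x)$ and
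$$\theta_k(s,y,x)=\log\frac{g_y(x)}{\det\big(I-\alpha_kH_s(x)\big)\;g_{y-\alpha_kG_y,\Sigma_{k,y}}(x^+)} .$$
This is the log density ratio, at $x^+$, between the image of $\mathcal N(y,I)$ under one step and the wider Gaussian.

**Lemma 2.** *For all $k$ and $y$,*
$$\int_{E_y}\exp\Big(\frac{\epsilon}{\alpha_k}\theta_k(s,y,x)-\Phi(H_s(x))-2\Big)\,dP_y(s,x)\le1 .$$

Both lemmas are proved in Appendix A.

**The prior.** Define the Markov kernel $p_k(y,\cdot)=\mathcal N(y-\alpha_kG_y,\Sigma_{k,y}-I)$. It splits the wider Gaussian into unit ones:
$$g_{y-\alpha_kG_y,\Sigma_{k,y}}(x)=\int g_{y'}(x)\,p_k(y,dy').\tag{3}$$
Let $\nu_k$ be the law at time $k$ of the chain with these kernels, started at $0$. It does not depend on $s$. Our prior is the mixture $\int g_y\,d\nu_K(y)$.

We attach auxiliary centres $Y_k$ to the actual trajectory, for the purpose of the analysis only. Let $\mathcal S_k$ be the event that $x_0,\dots,x_{k-1}\in\Omega$. Set $Y_0=0$. On $\mathcal S_{k+1}$, given $s$, $x_0$ and $Y_0,\dots,Y_k$, draw $Y_{k+1}$ from the law proportional to $g_{y'}(x_{k+1})\,p_k(Y_k,dy')$. Put $I_k=\sum_{j<k}\theta_j(s,Y_j,x_j)$. We claim that, for every measurable $u\ge0$,
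$$\mathbb E\big[\mathbf 1_{\mathcal S_k}e^{-I_k}u(s,Y_k,x_k)\big]\le\iint u(s,y,x)\,dP_y(s,x)\,d\nu_k(y).\tag{4}$$

For $k=0$ this is an equality. For the inductive step, integrate out $Y_{k+1}$ using (3). The left side at time $k+1$ becomes $\mathbb E[\mathbf 1_{\mathcal S_k}e^{-I_k}\tilde u(s,Y_k,x_k)]$, where
$$\tilde u(s,y,x)=\mathbf 1_\Omega(x)\,\frac{\det(I-\alpha_kH_s(x))}{g_y(x)}\int u(s,y',x^+)\,g_{y'}(x^+)\,p_k(y,dy').$$
Apply (4) at time $k$ to $\tilde u$. The map $x\mapsto x^+$ is injective on the convex set $\Omega$ by (P1), so a change of variables proves the claim.

**Control of $I_k$.** Call step $k$ *good* if $\mathcal S_k$ holds and $(s,x_k)\in E_{Y_k}$. Write $\Phi_k=\Phi(H_s(x_k))$ and $w_k=\alpha_k/\epsilon=\eta_k/T$, so that $\sum_kw_k=1$. At a good step, let
$$U_k=\Big(\frac{\theta_k(s,Y_k,x_k)}{w_k}-\Phi_k-2-I_k\Big)_+,$$
and let $U_k=0$ otherwise. Lemma 2 and (4) give $\mathbb Ee^{U_k}\le2$. By Jensen's and Markov's inequalities,
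$$\sum_kw_kU_k\le\log(2/\delta')\tag{5}$$
with probability at least $1-\delta'$.

At a good step $j$ we have $I_{j+1}\le(1+w_j)I_j+w_j(\Phi_j+2+U_j)$. Hence, if (5) holds and all steps before $k$ are good,
$$I_k\le e\Big(2+\sum_{j<k}w_j\Phi_j+\log\frac2{\delta'}\Big)\le B.\tag{6}$$
By (4) and Lemma 1(a), the probability that $\mathcal S_{k+1}$ holds, $I_k\le B$, and step $k$ is not good is at most $5e^{B-q}=\delta'/K$. Consider the first step that is not good, and sum over $k$. Outside an event of probability $2\delta'$, either the trajectory leaves $\Omega$, or every step is good and (6) holds with $k=K$.

**Conclusion.** We have $\sum_jw_j\Phi_j\le2\Lambda/\epsilon^2$. Apply (4) at time $K$ to the function $e^{m\Psi(\mathcal L_s,\mathcal L_{\mathcal Z})}$, evaluated at $a+\sigma x$. The right side is at most $\xi$. By Markov's inequality, outside an event of probability $\delta'$, on $\mathcal S_K$ we have
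$$m\Psi\big(\mathcal L_s(h_K),\mathcal L_{\mathcal Z}(h_K)\big)\le I_K+\log(\xi/\delta').$$
Combining this with (6) proves the theorem. ∎

## 4 Sharpness

In this section $\Omega=\mathbb R^d$, $m\ge2$, and $\ell$ is the classification error. The proofs are in Appendix B. We begin with the rate and the scale of the initialisation.

**Proposition 1.** *(i) Let $\sigma_0=1$, $T\ge1$, $2\log m\le TF\le\sqrt m$, and $\eta_kF\le1/2$. There is a linear classification problem satisfying Assumption 1, with $L=2$ and $R=0$, whose expected gap is at least $TF/(17\sqrt m\log m)$.*

*(ii) For any $\sigma_0$ and any schedule, there is such a problem with $L=2$ and $F=R=0$ whose expected gap is at least $\frac16\min\{1,T/(m\sigma_0)\}$.*

In (ii) we have $\Lambda=0$, yet the gap is much larger than $1/\sqrt m$ when $1\ll m\ll T^2/\sigma_0^2$. So the dependence of $m_0$ on $\sigma_0$ is of the right order.

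To examine the h-dependence of the Hessian, let the examples $(j,y)$ be uniform on $\{1,\dots,m\}\times\{\pm1\}$. We say that a classifier *memorises* if it predicts the majority training label at every input that has one. The gap of such a classifier is a function of $s$ with mean at least $1/4$.

**Theorem 2.** *Let $\sigma_0=1$.*

*(i) For every $p>2$ and $\varepsilon\in(0,1/2)$, there is a model with $\|\nabla\hat\ell\|\le1$, $\|\nabla^2\hat\ell\|_p\le\varepsilon$ and $R\le\varepsilon$, on which one GD step of size $1$ memorises with probability at least $1-\varepsilon$.*

*(ii) For every $p>1$, there are a constant $c_p$, independent of $m$, and a model with a $C^2$ surrogate such that $\|\nabla\hat\ell\|\le c_p$ and $\|\nabla^2\hat\ell\|_p\le c_p$. On this model, GD with a constant step $\eta\le1$ satisfying $\eta\|\nabla^2\hat\ell\|\le1/2$ memorises after $K\le c_p\log m$ steps, with probability at least $1/100$.*

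Consider surrogates with bounded gradient, Frobenius-Lipschitz Hessian, and Hessian bounded in $\|\cdot\|_p$. Theorem 1 and part (i) show that, on this class, **a Gaussian initialisation guarantees dimension-free generalisation if and only if $p\le2$.** Part (ii) shows that a Frobenius bound alone protects only for logarithmic time.

## 5 Example: networks of any width

Consider inputs with $\|x\|\le1$, in any dimension, and a network with $J$ hidden layers of width $n$:
$$u^1=W^1x,\qquad u^{l+1}=W^{l+1}\phi(u^l)/\sqrt n\quad(1\le l\le J),\qquad f_h(x)=u^{J+1}\in\mathbb R .$$
All weights are initialised as independent standard Gaussians, and all are trained with the logistic loss. We assume that $\phi$ and its first three derivatives are bounded by $2$, as for $\tanh$.

**Proposition 2.** *There is a constant $c_J$, depending only on the depth, with the following property. Let $T\ge1$, and set*
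$$Q=\Big(2+\frac{T\log(2/\delta)}n\Big)^{c_J},\qquad m_1=Q\,T^4\Big(T^2+\log\frac{2K}\delta\Big).$$
*If $\eta_k\le1/Q$ and $m\ge m_1$, then with probability at least $1-\delta$ the classification error satisfies*
$$\big|\mathcal L_{\mathcal Z}(h_K)-\mathcal L_s(h_K)\big|\le Q\,\frac{T+\sqrt{\log(2/\delta)}}{\sqrt m}.$$

The proof is in Appendix C. The bound is polynomial in $T$ uniformly over all widths $n\ge1$. It needs no margin, no kernel eigenvalue condition, and no linearisation of the training dynamics. These networks sit at the threshold: their Hessians can have about $n$ eigenvalues of size $n^{-1/2}$, so $p=2$ is the smallest exponent that gives a width-free norm.

## 6 Extension to other algorithms

The proof of Theorem 1 uses the objective only through (P1) and (P2), one step at a time. The objective may therefore change with $k$, with Lemma 1 applied separately at each step.

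**Large batches.** Suppose that each batch consists of at least $c\,m_0$ distinct indices, chosen independently of $(s,h_0)$. After conditioning on the indices, (P2) holds at every step. Theorem 1 then applies to SGD, with the batch Hessians in (2) and the full sample size $m$ in the denominator.

**Arbitrary objectives.** Without any averaging structure, we can still bound $\Gamma$.

**Theorem 3.** *Let $h_{k+1}=h_k-\eta_k\nabla\mathcal C_k(h_k)$, where the objectives $\mathcal C_k$ are independent of $h_0$ and otherwise arbitrary. Suppose that, on $\Omega$, they satisfy $\|\nabla\mathcal C_k\|\le L$ and the three Hessian conditions of Assumption 1. Define $\Gamma$ by (1), with $\mathcal C_k$ at step $k$. With probability at least $1-\delta$, either the trajectory leaves $\Omega$ or*
$$\Gamma\le c\,m_0 .$$

The proof is in Appendix D. Combined with the bounds of Clerico et al. (2025), it gives a dimension-free gap of order $\sqrt{m_0/m}$ for multi-pass SGD with any batch size, when $\Omega=\mathbb R^d$ and $\ell\in[0,1]$.

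For the networks of Section 5, with the same step sizes, it gives $\Gamma\le m_1$ with probability at least $1-\delta$, for every $m$. This proves for the logistic loss the width independence that Clerico et al. argued heuristically for the square loss.

## 7 Comparison with the literature

### 7.1 Comparison with other PAC-Bayes bounds

Disintegrated bounds go back to Catoni (2007) and Blanchard and Fleuret (2007); see also Rivasplata et al. (2020). Priors that depend on $\mu$ are also due to Catoni. Using the initialisation as the only randomness, and transporting its density, are the ideas of Clerico et al. (2025). Their bound needs neither a Lipschitz Hessian nor a condition on $m$, and it has small explicit constants. On a given run it can therefore be the better certificate. Ours removes the distance term and comes with a guarantee in advance.

Other de-randomised bounds rely on margins (Neyshabur et al., 2018; Nagarajan and Kolter, 2019) or on smoothness of the evaluation loss (Lemire Paquin et al., 2026). We know of no earlier bound for noiseless GD, on a general class of non-convex objectives, that is at once dimension-free, polynomial in $T$, and valid for every bounded loss.

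### 7.2 Comparison with the stability literature

The general non-convex bounds of Hardt et al. (2016) and Nikolakakis et al. (2023) are exponential in $T$. Richards and Rabbat (2021) assume a Hessian that is Lipschitz in operator norm, and reduce the exponent to the accumulated most negative eigenvalue. These results require a regular evaluation loss, but only operator norm bounds on the Hessian.

Amir et al. (2022) showed that, for convex losses, GD stays near the population trajectory. Our centres play a similar role, with branching to allow for non-convexity. Tuci et al. (2026) study unstable training through the dimension of its attractor. Their main bound assumes a Lipschitz loss and retains a mutual information term.

### 7.3 Comparison with information-theoretic bounds

Mou et al. (2018) inject noise at each step. Neu et al. (2021) add it in the analysis and pay for the sensitivity of the loss. Inequalities (4) and (6) instead control the unperturbed output, in the manner of approximate max-information (Dwork et al., 2015).

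The role of the Hilbert–Schmidt norm in Gaussian changes of measure is classical. Ramer's formula (1974) exhibits the cancellation between the two terms of (1), and we use it in Lemma 2. Cruzeiro (1983) proved quasi-invariance for flows on Wiener space. Entropy estimates obtained by that method grow exponentially in time. Theorem 2(ii) shows that such growth does occur, and Theorem 3 shows that a Lipschitz Hessian makes it polynomial.

The mixture construction is related to Gaussian sum filters (Alspach and Sorenson, 1972) and stochastic localisation (Eldan, 2013). Paying the logarithm of the expansion is familiar from data-rate theorems in control (Nair and Evans, 2004).

## 8 Conclusion

For smooth objectives, one Gaussian draw protects GD from overfitting for polynomial time in every dimension, and the Frobenius norm marks the limit of this protection among Schatten classes.

Several limitations remain. Our universal constants are large, so we make no claim of numerically non-vacuous bounds. The condition on $m$ allows $T$ up to about $m^{1/6}$, and we do not know the optimal exponent. The smoothness assumption excludes ReLU networks. By Theorem 2(ii), covering them will require more than a bound on the size of the curvature.

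## Appendix A: Omitted proofs of Section 3

### A.1 Preliminaries

Let $\gamma$ be $\mathcal N(y,I)$ conditioned on an open convex set. It satisfies the logarithmic Sobolev inequality with the Gaussian constant. Consequently, for Lipschitz $u$ and $t\ge2$,
$$\operatorname{Var}_\gamma u\le\mathbb E_\gamma\|\nabla u\|^2,\qquad \gamma\big(u>\mathbb E_\gamma u+\sqrt{2t}\operatorname{Lip}(u)\big)\le e^{-t},\tag{7}$$
$$\|u-\mathbb E_\gamma u\|_{L^t(\gamma)}\le\sqrt t\,\|\nabla u\|_{L^t(\gamma)}.\tag{8}$$
See Bakry et al. (2014) for (7), and Aida and Stroock (1994) for (8). We apply the first inequality, Poincaré's, to vector-valued maps coordinate by coordinate.

Let $S(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-1)_+$, applied to symmetric matrices through their spectrum. The minimum in
$$\Phi(M)=\min_N\big\{\|M-N\|_{\rm F}^2+2\|N\|_{\rm TR}\big\}\tag{9}$$
is attained at $N=S(M)$, and $\|M-S(M)\|\le1$. As an infimum of $1$-Lipschitz functions, $\sqrt\Phi$ is $1$-Lipschitz in Frobenius norm.

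If $M,M'$ have eigenpairs $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$, then
$$\|S(M)-S(M')\|_{\rm F}^2=\sum_{i,j}\big(S(\lambda_i)-S(\lambda_j')\big)^2\langle v_i,v_j'\rangle^2 .$$
Also, $(S(\lambda)-S(\lambda'))^2\le\min\{1,\lambda^2+\lambda'^2\}(\lambda-\lambda')^2$. It follows that $S$ is $1$-Lipschitz in Frobenius norm, and that
$$\|S(M)-S(M')\|_{\rm F}^2\le\|M(M-M')\|_{\rm F}^2+\|(M-M')M'\|_{\rm F}^2.\tag{10}$$

Finally, for any square matrix with $\|M\|\le1/2$, the power series of the logarithm gives
$$\log\det(I+M)\ge\operatorname{tr}M-\|M\|_{\rm F}^2.\tag{11}$$

### A.2 Proof of Lemma 1

If $\int_\Omega g_y<e^{-q}$, take $E_y=\emptyset$, $A_y=0$, $G_y=0$ and $r_y=0$. Otherwise, let $\gamma$ be $\mathcal N(y,I)$ conditioned on $\Omega$. Dropping the subscript $y$, define
$$A=\mathbb E_\gamma S(H),\qquad G=\mathbb E_\gamma\big[W(x)-A(x-y)\big],\qquad r^2=\mathbb E_\gamma\Phi(H).$$
The bounds on $r$ and $A$ follow from (P1), (9) and convexity of norms. It suffices to prove the probability estimates under $\mu^m\otimes\gamma$, since this measure dominates $P_y$ on $\mathcal Z^m\times\Omega$.

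**The large part of the Hessian concentrates.** The Lipschitz map $H$ is differentiable almost everywhere. Its derivative is a symmetric $3$-tensor, because $H$ is a Hessian. Writing $(\lambda_j,v_j)$ for the eigenpairs of $H(x)$, we deduce from (10) and (P1) that, almost everywhere,
$$\sum_i\|\partial_iS(H)\|_{\rm F}^2\le2\sum_i\|H\,\partial_iH\|_{\rm F}^2=2\sum_j\lambda_j^2\,\|\partial_{v_j}H\|_{\rm F}^2\le\frac{2\tau^2F^2}q\le2 .$$
The equality uses the symmetry, and it is the step that removes the dimension.

Let $\omega(x)=\|S(H(x))-A\|_{\rm F}$. Poincaré's inequality gives $\mathbb E_\gamma\omega^2\le2$. Both $\omega$ and $\sqrt{\Phi(H)}$ are $q^{-1/2}$-Lipschitz, and the mean of the latter is at least $r-q^{-1/2}$. By (7) and (P2), each of the following fails with probability at most $e^{-q}$:
$$\omega(x)\le3,\qquad \sqrt{\Phi(H(x))}\ge r-3,\qquad \|H_s(x)-H(x)\|_{\rm F}\le1.\tag{12}$$
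We always have
$$\|H-A\|\le1+\omega,\qquad \|H-A\|_{\rm F}\le\sqrt{\Phi(H)}+\omega .$$
Hence (12) implies all the inequalities in (b).

**The remainder is small.** The map $\bar V(x)=W(x)-G-A(x-y)$ is centred under $\gamma$ and has Jacobian $H-A$. Poincaré's inequality gives $\mathbb E_\gamma\|\bar V\|\le r+\sqrt2$.

Let $2\le t\le q$. By (8), $\|\omega\|_{L^t}\le\sqrt2+1$, so the gradient of $\|\bar V\|$ has $L^t$ norm at most $4$. Applying (8) again shows that $\|\bar V\|$ has $L^t$ norm at most $r+5\sqrt t$. Markov's inequality and (P2) now yield
$$(\mu^m\otimes\gamma)\big(\|V\|>3r+16\sqrt t\big)\le2e^{-t},\qquad 2\le t\le q.\tag{13}$$
Define $E_y$ by (12) together with $\|V\|\le3r+16\sqrt q$. This gives (a).

Put $Z=(\|V\|-3r)_+^2/256$. Then $\|V\|^2\le18r^2+512Z$, and $Z\le q$ on $E_y$. By (13),
$$\mathbb E\big[\mathbf 1_{E_y}e^{Z/2}\big]\le e+\int_2^\infty e^{-t/2}\,dt\le4,$$
which proves (d).

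**The remainder is Lipschitz.** Let $(s,x),(s,x')\in E_y$. If $\|x-x'\|\le4\sqrt q$, then (b) and (P1) give $\|H_s-A\|\le9$ along the segment joining $x$ and $x'$. Otherwise, we use that $\|V\|\le19\sqrt q$ on $E_y$, so that
$$\|V(s,x)-V(s,x')\|\le38\sqrt q\le10\|x-x'\|.$$
This proves (c). ∎

### A.3 Proof of Lemma 2

We drop the subscripts $k,y$ and work on $E_y$. Put $v=x-y$ and $D=\Sigma^{-1}(I-\alpha A)$. Inspecting eigenvalues gives
$$\|D\|\le1,\qquad \|I-D\|_{\rm TR}\le\alpha\|A\|_{\rm TR},\qquad \tfrac12\log\det\Sigma\le\alpha\|A\|_{\rm TR}.$$
Since $x^+-y+\alpha G=(I-\alpha A)v-\alpha V$, we have
$$\theta=-\log\det(I-\alpha H_s)+\tfrac12\log\det\Sigma+\tfrac12\big\|\Sigma^{-1/2}\big((I-\alpha A)v-\alpha V\big)\big\|^2-\tfrac12\|v\|^2 .$$
Both $\Sigma^{-1/2}(I-\alpha A)$ and $\Sigma^{-1/2}$ are contractions. The last two terms therefore sum to at most $-\alpha\langle v,DV\rangle+\alpha^2\|V\|^2/2$.

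We have $\alpha\le1$ and $\alpha\|H_s\|\le1/2$, so $\alpha\|H_s\|_{\rm F}^2\le\Phi(H_s)$. By (11), the first term is at most $\alpha\operatorname{tr}H_s+\alpha\Phi(H_s)$. Moreover, by Lemma 1(b),
$$\operatorname{tr}H_s=\operatorname{div}(DV)+\operatorname{tr}\big((I-D)(H_s-A)\big)+\operatorname{tr}A\le\operatorname{div}(DV)+6\|A\|_{\rm TR}.$$
Altogether,
$$\theta/\alpha\le\operatorname{div}(DV)-\langle v,DV\rangle+\tfrac12\|V\|^2+7\|A\|_{\rm TR}+\Phi(H_s).$$
Define
$$X=\operatorname{div}(DV)-\langle v,DV\rangle-\tfrac1{40}\|V\|^2-\tfrac1{20}\|H_s-A\|_{\rm F}^2 .$$
By Lemma 1(a,b), each of $r^2$, $2\|A\|_{\rm TR}$ and $\|H_s-A\|_{\rm F}^2$ is at most $2\Phi(H_s)+50$. Hence
$$\theta/\alpha\le X+\big(\|V\|^2-18r^2\big)+45\,\Phi(H_s)+1100.\tag{14}$$

Fix $s$, and let $E=\{x:(s,x)\in E_y\}$. By Lemma 1(c), the map $x\mapsto x+DV/20$ is injective on $E$. A change of variables and (11) give
$$1\ge\int_Eg_y\Big(x+\frac{DV}{20}\Big)\det\Big(I+\frac{D(H_s-A)}{20}\Big)dx\ge\int_Ee^{X/20}g_y(x)\,dx .$$
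By Hölder's inequality, $\int_{E_y}e^{2\epsilon X}dP_y\le1$. The Cauchy–Schwarz inequality and Lemma 1(d) then give
$$\int_{E_y}\exp\big(\epsilon(X+\|V\|^2-18r^2)\big)\,dP_y\le2 .$$
The lemma follows from (14), because $45\epsilon\le1$ and $1100\epsilon+\log2\le2$. ∎

## Appendix B: Omitted proofs of Section 4

Let the examples $(j,y)$ be uniform on $\{1,\dots,n\}\times\{\pm1\}$, with $n\le m$. Let $S_j$ be the sum of the training labels at input $j$. Every classifier $f$ has population error $1/2$, so its gap is $\frac1{2m}\sum_jS_jf(j)$. We have $\mathbb ES_j^2=m/n$ and $\mathbb ES_j^4\le4(m/n)^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\frac12\sqrt{m/n}$, and hence
$$\frac1{2m}\sum_j\mathbb E|S_j|\ge\frac14\sqrt{\frac nm}.\tag{15}$$

### B.1 Proof of Proposition 1

Take $h\in\mathbb R^n$, predict the sign of the coordinate $h(j)$, and train with $\hat\ell=\frac\lambda2\|h\|^2-y\,h(j)$. Then $h_K(j)$ is a positive multiple of $\zeta_j+\kappa S_j$, where the $\zeta_j$ are standard Gaussians and $\kappa>0$ is deterministic. As $S_j$ is an integer,
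$$\mathbb E\big[S_j\operatorname{sign}h_K(j)\,\big|\,s\big]=|S_j|\;\mathbb P\big(|\zeta_j|\le\kappa|S_j|\,\big|\,s\big)\ge\tfrac23|S_j|\min\{1,\kappa\}.$$
By (15), the expected gap is at least $\frac16\sqrt{n/m}\,\min\{1,\kappa\}$.

For (ii), take $n=m$ and $\lambda=0$, so that $\kappa=T/(m\sigma_0)$.

For (i), take $n=\lfloor(TF/(2\log m))^2\rfloor$ and $\lambda=F/\sqrt n$. Then $\lambda T\ge2\log m$. Since $T\ge1$,
$$\kappa=\frac{\prod_k(1-\eta_k\lambda)^{-1}-1}{\lambda m}\ge\frac{e^{\lambda T}-1}{\lambda Tm}\ge\frac{e^{\lambda T/2}}m\ge1 .$$
The claim follows from $\lfloor t\rfloor\ge t/2$ for $t\ge1$. ∎

### B.2 Proof of Theorem 2(i)

Let $h\in\mathbb R^{m\times N}$ and $\omega>0$. Define
$$f_h(j)=\frac\omega{\sqrt N}\sum_{i=1}^N\sin\frac{h(j,i)}\omega,\qquad \hat\ell=-y\,f_h(j),$$
and predict $\operatorname{sign}f_h(j)$. The gradient has norm at most $1$. The Hessian is diagonal, with at most $N$ non-zero entries, each bounded by $1/(\omega\sqrt N)$. Thus
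$$\|\nabla^2\hat\ell\|_p\le\frac{N^{1/p-1/2}}\omega,\qquad R\le\frac1{\omega^2\sqrt N}.$$
Both tend to zero as $N\to\infty$.

After one step of size $1$, Taylor's formula gives
$$f_{h_1}(j)=f_{h_0}(j)+\frac{S_j}m\cdot\frac1N\sum_{i=1}^N\cos^2\frac{h_0(j,i)}\omega+O\Big(\frac1{\omega\sqrt N}\Big).$$
The first term is centred, with variance at most $\omega^2$. The average of the squared cosines converges to a limit that is at least $1/2$. Choose $\omega$ small and then $N$ large. With probability at least $1-\varepsilon$, we get $\operatorname{sign}f_{h_1}(j)=\operatorname{sign}S_j$ for all $j$ with $S_j\ne0$. ∎

### B.3 Proof of Theorem 2(ii)

The dynamics will first record part of the initial noise, by pushing one coordinate far into the Gaussian tail. The classifier can then subtract this noise. The parameter is $h=(t,v,(w^C)_C)$. Here $t\in\mathbb R$ is a clock, $v\in\mathbb R^m$, and there is one block $w^C\in\mathbb R^N$ for each cube $C$ of a grid.

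**The recorder.** Choose $\beta\ge4$ with $p(\beta-2)\ge\beta$. Let $\vartheta>0$, and put $u=(w-\vartheta)_+$ coordinatewise. Take a smooth function $\psi$ on $[0,\infty)$ such that:

- $\psi$ vanishes near $0$ and is constant beyond $2^{K+2}/\vartheta$;
- $\psi'(x)=x$ on $[1/\vartheta,\,2^{K+1}/\vartheta]$;
- $|\psi'(x)|\le x$ and $|\psi''|\le c$ everywhere.

Define $\varphi(w)=\psi(\|u\|_{\ell_\beta})$. With $\bar u=u/\|u\|_{\ell_\beta}$ and $o=(\bar u_i^{\beta-1})_i$, we have $\|o\|\le1$ and
$$\nabla\varphi=\psi'o,\qquad \nabla^2\varphi=\psi''oo^\top+(\beta-1)\frac{\psi'}{\|u\|_{\ell_\beta}}\big(\operatorname{diag}(\bar u_i^{\beta-2})-oo^\top\big).$$
Hence $\|\nabla^2\varphi\|_p\le c+2\beta$. For fixed $K$, both $\varphi$ and $\nabla\varphi$ tend to zero as $\vartheta\to\infty$, uniformly in $w$ and $N$.

**The model.** Let $\eta\le1$ be small, depending only on $p$. Tile $[-m,m]^m$ by $n_0$ cubes of side less than $\eta/(m(1+m^2))$, with $\log n_0\le c_pm\log m$. Take smooth cut-offs $\chi_C$ supported in the interiors of the cubes, and equal to $1$ on open cores of total Gaussian measure at least $1/2$. Let $K$ be the least integer with $(1+\eta)^K>\log(2n_0)$, so that $K\le c_p\log m$.

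Fix a smooth $\chi$ equal to $0$ on $(-\infty,-5]$ and to $1$ on $[-4,\infty)$. Define
$$\hat\ell\big(h,(j,y)\big)=-\frac{3t}\eta-y\,\chi(t-3K)\arctan v_j-\sum_C\chi_C(v)\,\varphi(w^C).$$
At most one term of the sum is active at any point. For large $\vartheta$, the Schatten norm of the Hessian is thus bounded in terms of $p$ alone, independently of $\eta$. This lets us fix $\eta$ with $\eta\|\nabla^2\hat\ell\|\le1/2$. The gradient is then also bounded in terms of $p$.

The classifier finds the cube whose block contains the largest coordinate among all blocks. On input $j$, it predicts the sign of the $j$-th coordinate of $v$ minus the centre of that cube.

**A favourable initialisation.** Take $N=\lceil1/\mathbb P(\zeta>\vartheta)\rceil$, with $\zeta$ a standard Gaussian. As $\vartheta\to\infty$, the positive values of $\vartheta(w_i^C-\vartheta)$ in the different blocks converge to independent Poisson processes with intensity $e^{-x}dx$. Consider the event that, initially:

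- $|t|\le1$, and $v$ lies in the core of some cube $C$;
- block $C$ has exactly one positive value, and it lies in $[1,2]$;
- no other block has a value above $\log(2n_0)$.

Its limiting probability is at least $0.68\cdot\frac12\cdot e^{-1}(e^{-1}-e^{-2})\cdot\frac12>0.014$. Fix $\vartheta$ large enough that the probability exceeds $1/100$.

**The dynamics.** On this event the clock advances by $3$ at each step, and $v$ does not move during the first $K-1$ steps. At each of the $K$ steps, the positive value in block $C$ is multiplied by $1+\eta$, while the other blocks stay fixed. The classifier therefore recovers $C$.

At the last step, $v_j$ moves by $\eta S_j/(m(1+v_j^2))$. When $S_j\ne0$, this exceeds the side of the cube in absolute value. So the prediction is $\operatorname{sign}S_j$. ∎

## Appendix C: Proof of Proposition 2

For $\beta\ge1$, take the open convex set
$$\Omega=\big\{h:\|W^l\|<\beta\sqrt n\ \text{ for }2\le l\le J+1\big\}.$$
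Call a function of $h$ *tame* if it is bounded and Lipschitz on $\Omega$, with constants bounded by a polynomial in $\beta$ that depends only on $J$. Sums and products of tame functions are tame. The matrices $\bar W^l=W^l/\sqrt n$, for $l\ge2$, are tame in operator norm.

Let $D^l=\partial u^l/\partial h$. For a perturbation $\dot h=(\dot W^l)_l$, we have $D^1\dot h=\dot W^1x$ and
$$D^{l+1}\dot h=\dot W^{l+1}\phi(u^l)/\sqrt n+\bar W^{l+1}\operatorname{diag}(\phi'(u^l))\,D^l\dot h .$$
By induction, $D^l$ is tame in operator norm, $u^l$ is Lipschitz, and $\phi(u^l)/\sqrt n$ is tame in Euclidean norm. The backward vectors
$$v^{J+1}=1,\qquad w^l=(\bar W^{l+1})^\top v^{l+1},\qquad v^l=\operatorname{diag}(\phi'(u^l))\,w^l$$
are then tame in Euclidean norm. Differentiating twice gives
$$\nabla^2f_h[\dot h,\dot h]=\sum_{l=1}^J\Big(\big\langle D^l\dot h,\operatorname{diag}\big(w^l\odot\phi''(u^l)\big)D^l\dot h\big\rangle+2\Big\langle(\dot W^{l+1})^\top v^{l+1},\frac{\operatorname{diag}(\phi'(u^l))}{\sqrt n}D^l\dot h\Big\rangle\Big).$$
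In each term, the diagonal matrix is tame in Frobenius norm, and the linear maps on either side of it are tame in operator norm. So $\nabla^2f_h$ is tame in Frobenius norm. The logistic loss has three bounded derivatives. Therefore $\sup_\Omega\|\nabla\hat\ell\|$, $L$, $F$ and $R$ are bounded by a polynomial in $\beta$.

It remains to keep the trajectory in $\Omega$. With probability at least $1-\delta/4$, the initial weights satisfy $\|W^l\|\le2\sqrt n+\sqrt{2\log(4J/\delta)}$ for all $l\ge2$. Given the hidden layers, $f_{h_0}(x)$ is a centred Gaussian with variance at most $4$. Jensen's inequality gives $\mathbb Ee^{\mathcal C_s(h_0)}\le1+e^2$, so $\mathcal C_s(h_0)\le\log(34/\delta)$ with probability at least $1-\delta/4$.

Choose $\beta$ to be a large multiple, depending on $J$, of $\sqrt{1+T\log(2/\delta)/n}$. On the two events above, $\Omega$ contains the closed ball of radius $1+\sqrt{2T\log(34/\delta)}$ around $h_0$. For large $c_J$, the condition $\eta_k\le1/Q$ ensures that steps have length at most $1$ and that Assumption 1 holds. By induction, the descent lemma applies at each step, and
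$$\|h_k-h_0\|^2\le T\sum_{j<k}\eta_j\|\nabla\mathcal C_s(h_j)\|^2\le2T\,\mathcal C_s(h_0).$$
So the trajectory stays in $\Omega$.

Apply Theorem 1 with $\delta/2$ and $\Psi(u,v)=(u-v)^2$. For large $c_J$ we have $c\,m_0\le m_1$, and the proposition follows. In the same way, Theorem 3 gives $\Gamma\le m_1$. ∎

## Appendix D: Proof of Theorem 3

Condition on the objectives, and repeat the construction of Section 3 with $W_s=W$ at each step. Then (P2) is trivial. So (4) holds, and $I_K\le B$ on $\mathcal S_K$ outside an event of probability $2\delta'$. We work on $\mathcal S_K$ below.

**The centres do not travel far.** Consider a point $y$ with $\int_\Omega g_y\ge e^{-q}$, and let $\gamma$ be as in Appendix A.2. For a unit vector $v$,
$$\exp\big(t\,\mathbb E_\gamma\langle v,x-y\rangle\big)\le\mathbb E_\gamma e^{t\langle v,x-y\rangle}\le e^{q+t^2/2}.$$
Thus $\|\mathbb E_\gamma(x-y)\|\le\sqrt{2q}$. For every $y$, it follows that $\|G_y\|\le L\tau/\sigma+\tau F\sqrt{2q}$.

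By Lemma 1(a), $\operatorname{tr}(\Sigma_{k,y}-I)\le3\alpha_k\|A_y\|_{\rm TR}$. The covariances of the Gaussian increments of the prior chain therefore have total trace at most $\tau^2F^2$. Let $M$ be the sum of these centred increments. The Hessian of $x\mapsto\cosh(t\|x\|)$ is at most $t^2\cosh(t\|x\|)I$. Applying Itô's formula to one increment at a time gives $\mathbb E\cosh(t\|M\|)\le e^{t^2\tau^2F^2/2}$. Hence
$$\nu_K\big(\|y\|>L\tau/\sigma+2\tau F\sqrt{2q}\big)\le2e^{-q}.$$
By (4), we get $\|Y_K\|^2\le c\,m_0$ outside a further event of probability $2e^{B-q}\le\delta'$.

**The density ratio given $a$.** Let $\varrho$ be the sub-probability density of $x_K$ on $\mathcal S_K$, given $a$. Put $\Gamma_a=\log(\varrho(x_K)/g_0(x_K))$. By the Cauchy–Schwarz inequality,
$$\int\sqrt{\varrho/g_0}\;g_y\le\Big(\int g_y^2/g_0\Big)^{1/2}=e^{\|y\|^2/2}.$$
Apply (4) with $u=e^{-\|y\|^2/2}\sqrt{\varrho(x)/g_0(x)}$, and then Markov's inequality. Outside a further event of probability $\delta'$,
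$$\Gamma_a\le\|Y_K\|^2+2I_K+2\log(1/\delta')\le c\,m_0 .$$

**Removing the conditioning.** The steps are injective on $\Omega$. So $\Gamma_a$ equals (1) with $\rho_0$ replaced by $g_{a,\sigma^2I}$. If $\sigma=\sigma_0$, then $\Gamma=\Gamma_a$ and we are done.

Otherwise, let $\pi(a\mid h)$ be the conditional density of $a$ given $h_0=h$. By Bayes' formula,
$$e^{\Gamma-\Gamma_a}=\frac{\pi(a\mid h_K)}{\pi(a\mid h_0)} .$$
Given $h_0$, the point $h_K$ is fixed, so this ratio has conditional mean $1$. Hence $\Gamma\le\Gamma_a+\log(1/\delta')$ outside a further event of probability $\delta'$. The total failure probability is at most $5\delta'=\delta$. ∎
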